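# On optimal controls in the leading coefficients of a nondivergence elliptic equation: existence for control-independent costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\int_\Omega L(x,y)\,dx$ subject to the Dirichlet problem for $-a(x,u):D^2y=f(x,y,u)$. The control takes values in a compact metric space $U$. The data $a$ and $f$ are continuous, $a$ is uniformly elliptic, $f$ is nonincreasing in $y$, and $L$ is $C^1$ in $y$. In the plane, each control has a unique strong state. In higher dimensions, states are viscosity solutions and we minimize over control–state pairs. We prove that an optimal pair exists if $U$ is connected, without any convexity. Our main result holds for arbitrary, for instance finite, $U$: every limit $\bar y$ of a minimizing sequence solves the equation for an ordinary control value at almost every point where $L_y(x,\bar y)\ne0$. For $L^2$-tracking, this gives optimal controls for a residual set of targets, and for all piecewise affine targets if $f$ is independent of $u$. An example shows that some restriction on the target is necessary. The proof uses no adjoint state.

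**Key words.** Control in the coefficients, existence without convexity, Filippov's lemma, viscosity solutions, bang-bang principle.

## 1. Introduction

We study the optimal control problem

$$\text{(P)}\qquad \min\ J(y)=\int_\Omega L(x,y(x))\,dx$$

subject to $u(x)\in U$ for a.a. $x\in\Omega$ and

$$-\sum_{i,j=1}^N a_{ij}(x,u)\,\partial_{x_i}\partial_{x_j}y=f(x,y,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}$$

Casas and Tröltzsch [5] considered this cost for a fixed elliptic operator, a Neumann condition and $U=[\alpha,\beta]$. They proved existence without a convexity hypothesis: the set $f(x,y,U)$ is an interval, so Filippov's lemma recovers a control from the limit state. Two features of that setting seem indispensable, namely that the control stays out of the principal part and that $U$ is connected. We show that in nondivergence form the first can be dropped, and that the second is needed only where $L_y(x,\bar y(x))=0$.

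**Main difficulties.**

- Oscillating leading coefficients homogenize. In divergence form, this can destroy existence even if $U$ is an interval [18].
- If $U$ is disconnected, limits of states need not be states. Existence must then be derived from optimality.
- The adjoint equation has double divergence form with measurable coefficients, so its solutions need not be weakly differentiable. For $N\ge3$, the state may fail to be a strong solution [21] and may fail to be unique [19]. There is then no control-to-state mapping to linearize.

**Main results.** Let $a,f$ be continuous, $a$ uniformly elliptic, $f$ nonincreasing in $y$, and $L$ of class $C^1$ in $y$; see Section 2. For every $N\ge2$ we prove the following.

1. If $U$ is connected, (P) has a solution (Theorem 3.3).
2. For any compact $U$, every limit $\bar y$ of a minimizing sequence satisfies one of two Bellman equations at almost every point where $L_y(x,\bar y)\neq0$ (Theorem 5.1). If $L_y$ is continuous, $\bar y$ is a strong solution on a dense open subset of that region (Theorem 5.4).
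3. For any compact $U$, the tracking problem is solvable for a residual set of targets, and for piecewise $C^2$ targets that pass an explicit pointwise test (Theorem 6.2).
4. Piecewise constant controls give the same infimum. Along a subsequence, minimizing controls approach in measure the values that produce $\bar y$, on the set where $L_y(x,\bar y)\ne0$ (Theorem 7.2).

Control costs and volume constraints are not treated. For $N\ge3$ we do not claim that the optimal control has only one state.

**Earlier work.** If $L$ is monotone in $y$, then (P) is solved by a Bellman equation; see Pucci [20] and Krylov [12]. Tracking costs lie outside that theory. For controls in a divergence form leading term, Li and Lou [14] prove existence under a Cesari-type condition based on the $G$-closure. For controls in lower order terms, existence without convexity and bang-bang properties are obtained from the adjoint state; see Lou [17] and the survey [2].

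Theorem 3.3 combines the selection argument of [5] with the stability of nonlinear elliptic inequalities [4, 8]. For the full Pucci class, the identification behind it belongs to the known theory of equations with measurable coefficients [7, 11].

The main new step is Theorem 5.1. It rests on a variation of the state, constructed from an obstacle problem, whose effect decays rapidly away from a density point. We borrow the bump construction of Perron's method, the quadratic barrier from the obstacle problem, and the idea of Landis' growth lemma in thin domains. The truncation in Lemma 4.1 follows an idea of Krylov [13].

## 2. Assumptions and the state equation

The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with $C^{1,1}$ boundary $\Gamma$, and $U$ is a nonempty compact metric space. A *control* is a measurable map $u:\Omega\to U$.

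**(A2)** The symmetric matrix function $a$ is continuous on $\bar\Omega\times U$, with $\lambda I\le a\le\Lambda I$ and $\lambda>0$. The function $f$ is continuous on $\bar\Omega\times\mathbb R\times U$ and nonincreasing in $y$.

**(A3)** $L$ is a Carathéodory function of class $C^1$ in $y$. Moreover, $L(\cdot,0)$ and $\sup_{|y|\le R}|L_y(\cdot,y)|$ are integrable for every $R$.

Thus $J$ is continuous on $C(\bar\Omega)$. We set

$$F(x,r,X,s)=a(x,s):X+f(x,r,s),\qquad F_+=\max_{s\in U}F,\qquad F_-=\min_{s\in U}F.$$

We write $F[y,s](x)=F(x,y(x),D^2y(x),s)$, and similarly $F_\pm[y]$. The Pucci operators $\mathcal M^+(X)$ and $\mathcal M^-(X)$ are the maximum and the minimum of $b:X$ over $\lambda I\le b\le\Lambda I$.

Replacing $y,f,L$ by $-y,\ -f(x,-y,s),\ L(x,-y)$ preserves the assumptions and turns $F_\pm[y]$ into $-F_\mp[y]$. We refer to this as *symmetry*.

### Viscosity solutions

We call $H(x,r,X)$ an *elliptic operator* if it is measurable in $x$, $H(\cdot,0,0)$ is bounded, and

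$$\mathcal M^-(X-Y)\le H(x,r,X)-H(x,r,Y)\le\mathcal M^+(X-Y).$$

We also require that $H$ be nonincreasing and continuous in $r$, with a modulus on bounded intervals that is independent of $(x,X)$.

Let $D$ be open and $h\in L^N_{loc}(D)$. A function $y\in C(D)$ satisfies $H[y]\ge h$ in the ($L^N$-)viscosity sense if

$$\operatorname*{ess\,limsup}_{x\to x_0}\big(H(x,y(x),D^2\phi(x))-h(x)\big)\ge0$$

whenever $\phi\in W^{2,N}_{loc}(D)$ and $y-\phi$ has a local maximum at $x_0$. The inequality $H[y]\le h$ is defined symmetrically. Differential inequalities are meant in this sense unless they are stated pointwise or a.e.

For continuous $H$ and $h$, this is the usual notion with $C^2$ test functions [4, Section 2]. In that case it is stable under locally uniform limits, and the maximum of two subsolutions is a subsolution.

Suppose that $H[y_1]\ge h_1$ and $H[y_2]\le h_2$, where one of the two functions belongs to $W^{2,N}_{loc}$ and satisfies its inequality a.e. Absorbing that function into the test function gives

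$$\mathcal M^+(D^2(y_1-y_2))\ge h_1-h_2\quad\text{in }\{y_1>y_2\}. \tag{2.1}$$

Let $\mathcal S(D)$ be the class of $y\in C(D)$ such that, for some constant $K$,

$$\mathcal M^-(D^2y)\le K,\qquad \mathcal M^+(D^2y)\ge-K. \tag{2.2}$$

We use the following known results. Their constants depend only on $N,\lambda,\Lambda$, and in the Hölder estimate also on $\Omega$.

**(E1)** *Aleksandrov–Bakelman–Pucci estimate* [4, Section 3]. Let $D$ be bounded, $w\in C(\bar D)$, $w\le0$ on $\partial D$, and $0\le h\in L^N(D)$. If $\mathcal M^+(D^2w)\ge-h$ in $\{w>0\}$, then
$$\sup_Dw\le C\operatorname{diam}(D)\|h\|_{L^N(\mathcal C)}.$$
Here $\mathcal C$ is the set of points of $\{w>0\}$ where an affine function touches $w$ from above.

**(E2)** *Krylov–Safonov estimates* [3, Chapter 4], [23]. If $y\in C(\bar\Omega)$ vanishes on $\Gamma$ and satisfies (2.2), then $\|y\|_{C^{0,\mu}(\bar\Omega)}\le CK$ for some $\mu>0$. If $w\ge0$ and $\mathcal M^+(D^2w)\ge0$ in $B_r(x)$, then $w(x)\le Cr^{-N}\int_{B_r(x)}w$.

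**(E3)** *Twice differentiability* [4, Sections 2–3]. Functions in $\mathcal S(D)$ or in $W^{2,N}_{loc}(D)$ have a second order Taylor expansion a.e., with measurable Hessian. A viscosity inequality satisfied by such a function also holds a.e.

**(E4)** *Lin's estimate* [16], [3, Chapter 7], [1]. There is $\sigma>0$ with the following property. If $w\in\mathcal S(B_{2r})$, $\mathcal M^+(D^2w)\ge-\kappa$ and $|w|\le\kappa r^2$, then for every $t>0$ we have $D^2w\le t\kappa I$ in $B_r$ outside a set of measure at most $Ct^{-\sigma}r^N$.

**(E5)** *$W^{2,p}$ regularity* [3, Chapter 7], [23]. Let $H_0(x,X)$ be $\max_sa(x,s):X$ or $\min_sa(x,s):X$, and let $h$ be bounded. A viscosity solution of $H_0[y]=h$ in $D\subset\Omega$ lies in $W^{2,p}_{loc}(D)$ for all $p<\infty$. It lies in $W^{2,p}(\Omega)$ if $D=\Omega$, $y\in C(\bar\Omega)$ and $y=0$ on $\Gamma$.

**(E6)** *Solvability* [6]. For every elliptic operator $H$, the equation $H[y]=0$ has a viscosity solution $y\in C(\bar\Omega)$ with $y=0$ on $\Gamma$.

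We need the converse of the last statement in (E3); compare [7].

**Lemma 2.1.** *If $y\in\mathcal S(D)$ satisfies $H[y]\ge h$ a.e., then it does so in the viscosity sense. The same holds for $H[y]\le h$.*

*Proof.* Let $y-\phi$ have a local maximum at $x_0$, with value $0$. For $\varepsilon>0$ and small $r$, put
$$w=y-\phi+\varepsilon(r^2-|x-x_0|^2).$$
Then $w(x_0)>0$ and $w\le0$ on $\partial B_r(x_0)$. Also $\mathcal M^+(D^2w)\ge-K-\mathcal M^+(D^2\phi+2\varepsilon I)$, and the right-hand side is in $L^N$. By (E1), the contact set of $w$ has positive measure. Almost everywhere on that set, $D^2y\le D^2\phi+2\varepsilon I$, and hence $H(x,y,D^2\phi)\ge h-2N\Lambda\varepsilon$. Let $r,\varepsilon\to0$. The other inequality is analogous. ∎

**Lemma 2.2.** *Let $y$ be bounded and continuous in $D\subset\Omega$, with $-K\le F_+[y]\le K$ or $-K\le F_-[y]\le K$. Then the conclusions of (E5) hold.*

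*Proof.* We have $y\in\mathcal S(D)$. By (E3), $h=H_0(\cdot,D^2y)$ is essentially bounded for the corresponding $H_0$. By Lemma 2.1, $H_0[y]=h$ in the viscosity sense. ∎

A *state* of the control $u$ is a viscosity solution $y\in C(\bar\Omega)$ of (1.1). Problem (P) is posed over all such pairs $(u,y)$.

**Theorem 2.3.** *Every control $u$ has a state. If $w\in W^{2,N}_{loc}(\Omega)\cap C(\bar\Omega)$ vanishes on $\Gamma$, then every state $y$ of $u$ satisfies*

$$\|y-w\|_\infty\le C\|F[w,u]\|_{L^N(\Omega)}. \tag{2.3}$$

*If $N=2$, or if $u$ is continuous on $\bar\Omega$, the state is unique and belongs to $W^{2,N}_{loc}(\Omega)$.*

*Proof.* Existence is (E6). Estimate (2.3) follows from (2.1) and (E1), applied to $\pm(y-w)$.

In the last two cases, let $y$ be a state. The linear Dirichlet problem $-a(\cdot,u):D^2w=f(\cdot,y,u)$ has a strong solution, by [22] and [10, Theorem 9.15], respectively. Estimate (2.3) for this linear equation gives $y=w$. Hence all states are strong, and (2.3) gives uniqueness. ∎

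## 3. Existence for connected control sets

**Lemma 3.1 (Filippov [9]; see [15, Chapter 3]).** *Let $\Phi:\Omega\times U\to\mathbb R$ be a Carathéodory function, and let $h$ be measurable with $h(x)\in\Phi(x,U)$ a.e. Then $h=\Phi(\cdot,u)$ a.e. for some control $u$.*

Define

$$\mathcal R=\{y\in C(\bar\Omega):\ y=0\text{ on }\Gamma,\quad F_-[y]\le0\le F_+[y]\text{ in }\Omega\}.$$

At a point where $y$ is twice differentiable, the control values that produce $y$ form the compact set

$$U_y(x)=\{s\in U:\ F[y,s](x)=0\}.$$

**Theorem 3.2.** *The set $\mathcal R$ is compact in $C(\bar\Omega)$, is contained in $\mathcal S(\Omega)$, and contains all states. A function $y\in\mathcal R$ is a state if and only if $U_y(x)\ne\emptyset$ a.e.*

*Proof.* States belong to $\mathcal R$ because $F_-\le F\le F_+$. Comparison with $0$, using (2.1) and (E1), bounds $\mathcal R$ in $C(\bar\Omega)$. Hence all its elements satisfy (2.2) with the same $K$. By (E2) and stability, $\mathcal R$ is compact.

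If $y$ is a state of $u$, then $u(x)\in U_y(x)$ a.e. by (E3). Conversely, let $y\in\mathcal R$ and $U_y(x)\neq\emptyset$ a.e. Lemma 3.1 gives a control with $F[y,u]=0$ a.e. By Lemma 2.1, $y$ is a state of $u$. ∎

In particular, the relaxed problem

$$\text{(R)}\qquad\min_{y\in\mathcal R}J(y)$$

always has a solution.

**Theorem 3.3.** *If $U$ is connected, the set of states equals $\mathcal R$, and (P) has a solution.*

*Proof.* Let $y\in\mathcal R$. For a.a. $x$, the continuous function $s\mapsto F[y,s](x)$ has a nonpositive minimum and a nonnegative maximum. Since $U$ is connected, it has a zero. ∎

## 4. Density of the states

For disconnected $U$, the set of states can be smaller than $\mathcal R$. The next lemma serves both to prove density and, in Section 5, to construct variations.

**Lemma 4.1.** *Let $v\in C(\bar\Omega)$ vanish on $\Gamma$ and satisfy $F_+[v]\ge0$. There is $\tilde y\in\mathcal R$ such that*

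$$\tilde y\ge v\ \text{ in }\Omega,\qquad F_-[\tilde y]=0\ \text{ in }\{\tilde y>v\}.$$

*Moreover, $\tilde y$ is a uniform limit of elements of $\mathcal R\cap W^{2,N}(\Omega)$.*

*Proof.* Consider the continuous elliptic operators

$$G_k(x,r,X)=\min\Big\{F_+,\ \max\big\{F_-+k(v(x)-r)^+,\ F_+-k\big\}\Big\},$$

where $F_\pm$ are evaluated at $(x,r,X)$. By (E6), there is $y_k$ with $G_k[y_k]=0$ and $y_k=0$ on $\Gamma$. Since
$$\max\{F_-,F_+-k\}\le G_k\le F_+,$$
we have $y_k\in\mathcal R$ and $0\le F_+[y_k]\le k$. Lemma 2.2 gives $y_k\in W^{2,N}(\Omega)$. A subsequence converges uniformly to some $\tilde y\in\mathcal R$.

The operators $G_k$ converge locally uniformly to $F_-$ on $\{r>v(x)\}$ and to $F_+$ on $\{r<v(x)\}$. By stability, $F_-[\tilde y]=0$ in $\{\tilde y>v\}$, and $F_+[\tilde y]=0$ in $D=\{\tilde y<v\}$.

By Lemma 2.2, $\tilde y\in W^{2,N}_{loc}(D)$. Hence (2.1) gives $\mathcal M^+(D^2(v-\tilde y))\ge0$ in $D$. As $v=\tilde y$ on $\partial D$, (E1) shows that $D$ is empty. ∎

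**Theorem 4.2.** *Let $y\in\mathcal R$ and $\varepsilon>0$. There is a nonempty set of controls, open with respect to convergence in measure, all of whose states lie within $\varepsilon$ of $y$ in $C(\bar\Omega)$. In particular, $\inf\mathrm{(P)}=\min\mathrm{(R)}$.*

*Proof.* *Step 1: regularization.* Apply Lemma 4.1 with $v=y$. In $\{\tilde y>y\}$, the function $\tilde y$ is a strong solution of $F_-[\tilde y]=0$, while $F_-[y]\le0$. By (2.1) and (E1), $\tilde y=y$. We may therefore assume that $y\in W^{2,N}(\Omega)$.

*Step 2: lamination.* By Lemma 3.1, choose controls $u_\pm$ with $F[y,u_\pm]=F_\pm[y]$. Put
$$t_\pm=-F_\pm[y]/a_{11}(\cdot,u_\pm)\in L^N(\Omega),\qquad e=e_1\otimes e_1.$$
Then $t_+\le0\le t_-$ and $F(\cdot,y,D^2y+t_\pm e,u_\pm)=0$ a.e.

Fix $\eta>0$. Approximate $u_\pm$ in measure and $t_\pm$ in $L^N$ by functions $\hat u_\pm,\hat t_\pm$ that are constant on the cubes $Q$ of a grid. We can arrange that $\hat t_+\le0\le\hat t_-$, that $\hat t_\pm=0$ on cubes not contained in $\Omega$, and that

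$$\|F(\cdot,y,D^2y+\hat t_\pm e,\hat u_\pm)\|_{L^N}\le\eta.$$

On each cube, choose $\theta\in[0,1]$ with $\theta\hat t_++(1-\theta)\hat t_-=0$. Let $h_Q$ be the $1$-periodic $C^{1,1}$ function of mean zero with $h_Q''=\hat t_+$ on $(0,\theta)$ and $h_Q''=\hat t_-$ on $(\theta,1)$. With cutoff functions $\zeta_Q\in C_c^\infty(Q)$ and $\ell>0$, set

$$w=y+\sum_Q\zeta_Q\,\ell^2h_Q(x\cdot e_1/\ell).$$

Let $u=\hat u_+$ where the fractional part of $x\cdot e_1/\ell$ is less than $\theta$, and $u=\hat u_-$ elsewhere. On $Q$ we have $D^2w=D^2y+\zeta_Qh_Q''e+O(\ell)$. Choose first $\zeta_Q$ close to $1$ in $L^N(Q)$, and then $\ell$ small. This gives $\|w-y\|_\infty\le\eta$ and $\|F[w,u]\|_{L^N}<3\eta$.

*Step 3.* By dominated convergence, the last inequality persists for all controls sufficiently close to $u$ in measure. By (2.3), all their states lie within $(3C+1)\eta$ of $y$. ∎

If $U$ is an interval, smooth controls are dense in measure, and each has a unique strong state. In that case the infimum of (P) equals the infimum over smooth controls. Thus admitting viscosity states does not lower the optimal value.

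## 5. A necessary optimality condition without adjoint state

**Theorem 5.1.** *Let $\bar y$ be a local minimizer of $J$ on $\mathcal R$ in the norm of $C(\bar\Omega)$. Then*

$$L_y(x,\bar y(x))\cdot F_+[\bar y](x)\cdot F_-[\bar y](x)=0\quad\text{for a.a. }x\in\Omega. \tag{5.1}$$

By Theorem 4.2, this applies to every solution $(\bar u,\bar y)$ of (P). It says that, where $L_y\neq0$, the value $\bar u(x)$ maximizes or minimizes $s\mapsto a(x,s):D^2\bar y(x)+f(x,\bar y(x),s)$.

The set where $F_-[\bar y]<0<F_+[\bar y]$ is only measurable, so a compactly supported smooth variation may leave $\mathcal R$. We first raise $\bar y$ in a small ball, preserving only the inequality for $F_+$. Then we restore the inequality for $F_-$ by Lemma 4.1 and show that the correction is almost local.

**Lemma 5.2.** *Let $y\in\mathcal R$ be twice differentiable at $x_1$, and let $0<2N\Lambda\varepsilon<F_+[y](x_1)$. For all sufficiently small $r$ there is $v\in C(\bar\Omega)$ with $F_+[v]\ge0$ and*

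$$v=y\ \text{ outside }B_r(x_1),\qquad 0\le v-y\le\varepsilon r^2,\qquad v-y\ge\varepsilon r^2/8\ \text{ in }B_{r/2}(x_1).$$

*Proof.* Let $P$ be the second order Taylor polynomial of $y$ at $x_1$, and let
$$q=P+\varepsilon(r^2/2-|x-x_1|^2).$$
For small $r$, we have $F_+[q]>0$ and $|y-P|\le\varepsilon r^2/8$ on $\bar B_r(x_1)$. In particular, $q<y$ near $\partial B_r(x_1)$. Take $v=\max\{y,q\}$ in the ball and $v=y$ outside. ∎

**Lemma 5.3.** *Let $y\in\mathcal R$ and $\delta>0$. Let $x_0\in\Omega$ be a density point of*
$$E=\{x:F_-[y](x)\le-\delta\},$$
*and write $B_\rho=B_\rho(x_0)$. There are $0<\rho_0<\operatorname{dist}(x_0,\Gamma)/3$ and $C_0\ge1$ with the following property.*

*Suppose that $0<r\le\rho_0$, that $v\in C(\bar\Omega)$ satisfies $F_+[v]\ge0$ and $v=y$ outside $B_r$, and that*
$$0\le v-y\le t,\qquad t\le\frac{\delta r^2}{2N\Lambda}.$$
*Let $\tilde y$ be given by Lemma 4.1, and put $z=\tilde y-y$ and $m(\rho)=\max_{\partial B_\rho}z$. Then $v-y\le z\le t$ in $\Omega$, $\mathcal M^+(D^2z)\ge0$ in $\Omega\setminus\bar B_r$, and*

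$$z(x)\le C_0\,m(\rho)\Big(\frac{\rho}{|x-x_0|}\Big)^{N+1}\qquad\text{if }r\le\rho\le\rho_0,\ |x-x_0|\ge\rho. \tag{5.2}$$

*Proof.* *Step 1: an inequality for $z$.* We have $z\ge v-y\ge0$. In $D=\{\tilde y>v\}$, the function $\tilde y$ is a strong solution of $F_-[\tilde y]=0$, by Lemma 2.2. By Lemma 2.1, $F_-[y]\le-\delta\chi_E$ in the viscosity sense. Therefore (2.1) gives

$$\mathcal M^+(D^2z)\ge\delta\chi_E\quad\text{in }D. \tag{5.3}$$

Outside $D$ we have $z=v-y\le t$, so $z\le t$ everywhere by (E1).

Outside $B_r$, the sets $D$ and $\{z>0\}$ coincide. At a zero of $z\ge0$, a $C^2$ function touching $z$ from above has nonnegative Hessian. Hence $\mathcal M^+(D^2z)\ge0$ in $\Omega\setminus\bar B_r$. Since $z=0$ on $\Gamma$, (E1) yields

$$z\le m(\rho)\quad\text{in }\Omega\setminus B_\rho,\qquad r\le\rho<\operatorname{dist}(x_0,\Gamma). \tag{5.4}$$

*Step 2: decay across one annulus.* Let $r\le\rho<\operatorname{dist}(x_0,\Gamma)/3$ and $x_1\in\partial B_{2\rho}$. The ball $B=B_\rho(x_1)$ lies in $B_{3\rho}\setminus\bar B_\rho$. On it, consider

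$$w=z-m(\rho)\frac{|x-x_1|^2}{\rho^2}.$$

By (5.4), $w\le0$ on $\partial B$. Also $B\cap\{w>0\}\subset D$. The number $c=2N\Lambda m(\rho)/\rho^2$ is at most $\delta$, because $m(\rho)\le t$ and $\rho\geq r$. Thus (5.3) implies

$$\mathcal M^+(D^2w)\ge\delta\chi_E-c\ge-c\,\chi_{B\setminus E}\quad\text{in }B\cap\{w>0\}.$$

By (E1), $z(x_1)=w(x_1)\le C\rho\,c\,|B\setminus E|^{1/N}$. Consequently,

$$m(2\rho)\le C\Big(\frac{|B_{3\rho}\setminus E|}{\rho^N}\Big)^{1/N}m(\rho),$$

with $C$ depending only on $N,\lambda,\Lambda$. Since $x_0$ is a density point of $E$, we can fix $\rho_0$, independently of $r$ and $v$, such that the factor in front of $m(\rho)$ is at most $2^{-N-1}$ for all $\rho\le\rho_0$.

*Step 3: iteration.* Let $x$ and $\rho$ be as in (5.2). Put $d=\min\{|x-x_0|,\rho_0\}$, and choose $j\ge0$ with $2^j\rho\le d<2^{j+1}\rho$. Then

$$z(x)\le m(2^j\rho)\le2^{-j(N+1)}m(\rho)\le(2\rho/d)^{N+1}m(\rho).$$

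Since $d\ge|x-x_0|\rho_0/\operatorname{diam}\Omega$, this proves (5.2) with $C_0=(2\operatorname{diam}\Omega/\rho_0)^{N+1}$. ∎

*Proof of Theorem 5.1.* Put $g=L_y(\cdot,\bar y)$ and

$$\omega_j(x)=\sup_{|\tau|\le1/j}|L_y(x,\bar y(x)+\tau)-g(x)|.$$

By (A3), these functions are integrable and $\omega_j\to0$ a.e.

Suppose that (5.1) fails. By symmetry, we may assume that for some $\delta>0$ the inequalities
$$g<0,\qquad F_+[\bar y]>0,\qquad F_-[\bar y]\le-\delta$$
hold on a set of positive measure. Choose a density point $x_0$ in this set at which $\bar y$ is twice differentiable. We also require that $x_0$ be a Lebesgue point of $g$ and of every $\omega_j$, and that $\omega_j(x_0)\to0$.

Fix $\varepsilon>0$ with $2N\Lambda\varepsilon<\min\{\delta,F_+[\bar y](x_0)\}$. For small $r$, apply Lemma 5.2 at $x_0$ and then Lemma 5.3 with $t=\varepsilon r^2$. We obtain $\bar y+z_r\in\mathcal R$ with $z_r\ge\varepsilon r^2/8$ in $B_{r/2}(x_0)$ and

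$$0\le z_r\le C_0\varepsilon r^2\,k\Big(\frac{x-x_0}{r}\Big),\qquad k(\xi)=\min\{1,|\xi|^{-N-1}\}.$$

If $\varepsilon r^2\le1/j$, then

$$J(\bar y+z_r)-J(\bar y)\le g(x_0)\int_\Omega z_r\,dx+\int_\Omega\big(|g-g(x_0)|+\omega_j\big)z_r\,dx.$$

The kernel $k$ is bounded, integrable and radially nonincreasing. By the Lebesgue point property and $g(x_0)<0$,

$$\limsup_{r\to0}\frac{J(\bar y+z_r)-J(\bar y)}{\varepsilon r^{N+2}}\le\frac{|B_{1/2}|}{8}\,g(x_0)+C_0\|k\|_{L^1(\mathbb R^N)}\,\omega_j(x_0).$$

The right-hand side is negative for large $j$. Since $\|z_r\|_\infty\to0$, this contradicts local minimality. ∎

The same variation gives topological information. Let $\Omega_\pm$ be the largest open subset of $\Omega$ on which $F_\pm[\bar y]=0$ a.e. By Lemmas 2.1 and 2.2, $\bar y\in W^{2,p}_{loc}(\Omega_+\cup\Omega_-)$ for all $p<\infty$.

**Theorem 5.4.** *Let $\bar y$ be as in Theorem 5.1, let $L_y$ be continuous on $\Omega\times\mathbb R$, and put $g=L_y(\cdot,\bar y)$. Then*

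$$F_-[\bar y]=0\ \text{ a.e. in }\{g<0\}\setminus\Omega_+,\qquad F_+[\bar y]=0\ \text{ a.e. in }\{g>0\}\setminus\Omega_-.$$

*Moreover, $\Omega_+\cup\Omega_-$ is dense in $\{g\ne0\}$.*

*Proof.* Let $g(x_0)<0$, and let $x_0$ be a density point of $\{F_-[\bar y]\le-\delta\}$ for some $\delta>0$. For the first identity it suffices to show that $x_0\in\Omega_+$.

Choose $c>0$ and $0<\rho_1\le\rho_0$ such that $L_y(x,\bar y(x)+\tau)\le-c$ for $x\in B_{\rho_1}$ and $0\le\tau\le c$. Let $r<\rho_1/3$ be so small that $\delta r^2/(2N\Lambda)\le c$.

Suppose that $F_+[\bar y](x_1)>0$ at some point of twice differentiability $x_1\in B_r$. Lemma 5.2 at $x_1$, with small $\varepsilon$ and small radius, gives $v\ne\bar y$ satisfying the hypotheses of Lemma 5.3. For the resulting $z$, we have $I=\int_{B_{3r}}z>0$.

By (E2), $m(2r)\le Cr^{-N}I$. Then (5.2), with $\rho=2r$, gives $z\le C'rI$ outside $B_{\rho_1}$. Hence, by (A3),

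$$J(\bar y+z)-J(\bar y)\le(-c+C''r)I,$$

where $C''$ is independent of $r$ and $x_1$. Since $\|z\|_\infty\le\delta r^2/(2N\Lambda)$, this is impossible for small $r$. Thus $F_+[\bar y]=0$ a.e. near $x_0$.

The second identity follows by symmetry. Finally, a ball in $\{g<0\}$ either meets $\Omega_+$ or, by the first identity, lies in $\Omega_-$. The analogous statement holds in $\{g>0\}$, and density follows. ∎

## 6. Existence for arbitrary compact control sets

**Theorem 6.1.** *Let $\bar y$ solve (R). Then $U_{\bar y}(x)\ne\emptyset$ for a.a. $x$ with $L_y(x,\bar y(x))\ne0$. Consequently, (P) has a solution if and only if some solution $\bar y$ of (R) satisfies $U_{\bar y}(x)\neq\emptyset$ a.e. on $\{L_y(\cdot,\bar y)=0\}$.*

*Proof.* If $F_+[\bar y](x)=0$, every maximizer of $F[\bar y,\cdot](x)$ lies in $U_{\bar y}(x)$. If $F_-[\bar y](x)=0$, every minimizer does. The first assertion therefore follows from Theorem 5.1. The second follows from Theorems 3.2 and 4.2. ∎

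For tracking problems, this leads to conditions on the data alone.

**Theorem 6.2.** *Let $L=\frac12(y-y_d(x))^2$ with $y_d\in L^2(\Omega)$. In each of the following cases, every solution of (R) is a state, and hence (P) has a solution.*

(i) *Up to a null set, $\Omega$ is a countable union of measurable sets $A_i$, with $y_d=w_i$ on $A_i$ for some $w_i\in C^2(\mathbb R^N)$. For a.a. $x\in A_i$, the set $\{F[w_i,s](x):s\in U\}$ either contains $0$ or consists of numbers of one sign.*

(ii) *The target is piecewise affine, and $f$ does not depend on the control.*

(iii) *The target belongs to a certain dense $G_\delta$ subset of $X$, where $X$ is $L^2(\Omega)$, $C(\bar\Omega)$ or $C^1(\bar\Omega)$. For these targets, $\bar y\ne y_d$ a.e. for every solution $\bar y$ of (R).*

*Proof.* (i) Let $y\in\mathcal R$. At every density point of $A_i\cap\{y=y_d\}$ where $y$ is twice differentiable, the second order Taylor polynomials of $y$ and $w_i$ agree. Thus $F[y,\cdot]=F[w_i,\cdot]$ a.e. on this set. Since $F_-[y]\le0\le F_+[y]$, these values cannot all have the same strict sign. By hypothesis, $U_y(x)\ne\emptyset$ a.e. on $\{y=y_d\}$. Now apply Theorems 6.1 and 3.2.

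(ii) Here $F[w_i,s](x)=f(x,w_i(x))$ is independent of $s$, so (i) applies.

(iii) Let $Z_j$ be the set of $y_d\in X$ such that $|\{y=y_d\}|\ge1/j$ for some $y\in\mathcal R$.

The set $Z_j$ is closed. Indeed, let $y_d^k\to y_d$ in $X$, with corresponding $y_k\in\mathcal R$. Along a subsequence, $y_k\to y\in\mathcal R$ uniformly and $y_d^k\to y_d$ a.e. Then $y=y_d$ a.e. on $\limsup_k\{y_k=y_d^k\}$, a set of measure at least $1/j$.

The set $Z_j$ also has empty interior. Let $w$ be smooth, and let $h$ be a periodic, piecewise quadratic $C^1$ function with $|h''|=1$ a.e. The functions
$$w_k=w+k^{-3/2}h(k\,x\cdot e_1)$$
converge to $w$ in $C^1(\bar\Omega)$, and $D^2w_k=D^2w\pm\sqrt k\,e_1\otimes e_1$. For large $k$ and a.a. $x$, all values $F[w_k,s](x)$, $s\in U$, therefore have the same strict sign. By the argument in (i), $|\{y=w_k\}|=0$ for every $y\in\mathcal R$. Thus $w_k\notin Z_j$, and smooth functions $w$ are dense in $X$.

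By Baire's theorem, $X\setminus\bigcup_jZ_j$ is a dense $G_\delta$ set. Theorems 6.1 and 3.2 apply to each of its elements. ∎

**Example 6.3 (an optimal two-phase design).** Let $\Omega$ be the unit disk and $U=\{0,1\}$. For a measurable set $\omega\subset\Omega$, let $y_\omega$ be the unique strong solution of

$$-\partial_1^2y-(1+3\chi_\omega)\,\partial_2^2y=1\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.$$

For every piecewise constant $y_d\in L^2(\Omega)$, Theorem 6.2(ii) gives a set $\omega$ that minimizes $\|y_\omega-y_d\|_{L^2}$. No perimeter penalty is needed.

**Example 6.4 (a restriction on the target is necessary).** Keep the same equation and take $y_d=(1-|x|^2)/6$. Then
$$F[y_d,0]=\tfrac13,\qquad F[y_d,1]=-\tfrac23.$$
Thus $y_d\in\mathcal R$, but $y_d$ is not a state. By Theorem 4.2, the infimum is zero, and it is not attained. The same holds for all targets that vanish on $\Gamma$ and are sufficiently close to $y_d$ in $C^2(\bar\Omega)$.

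## 7. Convergence of minimizing sequences and of discretized controls

**Lemma 7.1.** *Let $y_k$ be a state of $u_k$, and let $y_k\to y$ uniformly. Then $F[y,u_k]\to0$ in measure on $\{F_+[y]=0\}\cup\{F_-[y]=0\}$.*

*Proof.* By symmetry, it suffices to consider $G=\{F_+[y]=0\}$. At a.a. $x_0\in G$, the function $y$ has a second order Taylor polynomial $P$, and $D^2y$ is approximately continuous. Fix such a point, put $X_0=D^2P$, and let $\kappa\in(0,1)$.

For all small $r$ and all $k\ge k(r)$, the following hold in $B_{2r}(x_0)$:

$$|y_k-P|\le\kappa r^2,\qquad F_+(x,y_k,X_0)\le\kappa,\qquad\max_{s\in U}|f(x,y_k,s)-f(x,y,s)|\le\kappa.$$

Since $F_+[y_k]\ge0$, we obtain $\mathcal M^+(D^2(y_k-P))\ge-\kappa$. By (E4) with $t=\kappa^{-1/2}$,
$$D^2y_k\le X_0+\sqrt\kappa\,I$$
in $B_r(x_0)$, outside a set of measure at most $C\kappa^{\sigma/2}r^N$. At almost every point where this holds, $F[y_k,u_k]=0$ implies

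$$-N\Lambda\sqrt\kappa\le F(x,y_k,X_0,u_k)\le\kappa.$$

For small $r$, we also have $|D^2y-X_0|\le\kappa$ in $B_r(x_0)$ outside a set of measure at most $\kappa r^N$. Off these two exceptional sets, $|F[y,u_k]|\le C\sqrt\kappa$.

Given $\eta>0$, we can therefore choose $\kappa$ such that, for all small $r$,

$$\limsup_{k\to\infty}\big|\{|F[y,u_k]|>\eta\}\cap B_r(x_0)\big|\le\eta|B_r|.$$

By Vitali's theorem, countably many disjoint balls of this kind, contained in $\Omega$, cover $G$ up to a null set. Summing over them and using the reverse Fatou lemma gives
$$\limsup_{k\to\infty}\big|\{|F[y,u_k]|>\eta\}\cap G\big|\le\eta|\Omega|.$$
As $\eta$ is arbitrary, the claim follows. ∎

Let $\mathcal U_h$ be the set of controls that are constant on the cells of a finite measurable partition of $\Omega$ with cell diameters at most $h$. Problem $(\mathrm P_h)$ is (P) restricted to $u\in\mathcal U_h$. The state equation is not discretized.

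**Theorem 7.2.**

(i) *We have $\inf(\mathrm P_h)\to\inf(\mathrm P)$ as $h\to0$.*

(ii) *Every minimizing sequence $(u_k,y_k)$ of (P) has a subsequence along which $y_k$ converges uniformly to a solution $\bar y$ of (R), and*

$$\operatorname{dist}\big(u_k(x),U_{\bar y}(x)\big)\to0\quad\text{in measure on }\{L_y(\cdot,\bar y)\ne0\}.$$

*On the part of this set where $U_{\bar y}(x)$ is a singleton, the controls themselves converge in measure.*

*Proof.* (i) Every control can be approximated in measure by one that is constant on each of finitely many disjoint compact sets filling most of $\Omega$. For small $h$, each cell meets at most one of these sets. Hence every nonempty set of controls that is open in measure meets $\mathcal U_h$ for all small $h$. Apply Theorem 4.2 to a solution of (R).

(ii) The convergence of the states follows from Theorems 3.2 and 4.2. By Theorem 5.1 and Lemma 7.1, $F[\bar y,u_k]\to0$ in measure on $\{L_y(\cdot,\bar y)\ne0\}$, and hence a.e. along a further subsequence. At each such point $x$, every cluster point of $u_k(x)$ lies in $U_{\bar y}(x)$. Since $U$ is compact, the distance tends to zero. ∎

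By (i), statement (ii) applies to pairs that solve $(\mathrm P_{h_k})$ up to an error tending to zero, where $h_k\to0$. For the targets of Theorem 6.2(iii), its conclusion holds on all of $\Omega$.
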